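# Harmonic Resonance and Supra-Competitive Prices in Event-Triggered Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which equilibrium is reached when the players of a quadratic game use sinusoidal extremum seeking with relative-threshold event triggers. The triggers are restarted at the zeros of the demodulating signals, the dithers are small and fast, and the payoffs stay away from zero. Under these conditions we derive the average of the actual sampled loop for all thresholds in $(0,1)$. If no dither frequency is an odd multiple of another, and gradient play is stable for all positive gains, the players converge locally to a small neighborhood of the Nash equilibrium. At an odd ratio, the slower player behaves as if the rival responded to its actions, although the dithers are orthogonal. The rest point of a duopoly is then a conjectural variations equilibrium, with a conjecture that we compute explicitly. For generic restart parameters, the conjectures produced by different odd ratios are dense in an interval that does not collapse as the threshold decreases. In a linear price duopoly, moderate positive conjectures raise both profits. A detuned resonance of moderate strength raises both mean prices, whatever the detuning.

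## I. INTRODUCTION

The Nash equilibrium of a noncooperative game describes players who treat their rivals' actions as fixed [1]. An older solution concept, the conjectural variations equilibrium, describes players who expect their rivals to move with them [2]. In a market, the difference can separate competitive prices from collusive ones. It therefore matters which of the two a learning algorithm finds.

Frihauf, Krstić and Başar [3] showed that extremum seeking finds the Nash equilibrium from payoff measurements alone. Each player probes at its own frequency, and orthogonality of the probing signals hides the rival's experiments.

Event-triggered control refreshes a control signal only when its error becomes too large [4]. Rodrigues, Oliveira, Krstić and Başar combined it with Nash equilibrium seeking (NES) for duopolies [5] and for $N$ players [6]. They average the loop first and then apply the trigger to the averaged gradient, so the frequency conditions of the continuous design carry over unchanged. The small-gain analyses [7], [8] treat a trigger with an offset acting on the measured signal, for a single optimizer. They require small thresholds (below $1/48$ in [7]) and certify a region smaller than the dither amplitude.

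We ask whether an event-triggered player still ignores its rival's experiments, and what the players learn if it does not. The difficulty is that the trigger watches the player's payoff. The rival's dither therefore moves the sampling instants.

Using the triggering rule of [5], restarted at the zeros of the demodulating signal, we obtain the following results. They concern small, fast dithers and nonvanishing payoffs.

- The sampled loop follows an explicit average system, for any number of players and all thresholds in $(0,1)$ (Theorem 1).
- If no frequency ratio is an odd integer, a stable Nash equilibrium attracts a region independent of the dither amplitude. At odd ratios, convergence to it generically fails in a duopoly (Theorems 2 and 3). This includes the ratio $5$, which [5] and [6] allow.
- Small thresholds do not remove the effect uniformly in the frequencies (Theorem 3).
- In a linear price duopoly, resonance can raise both profits, and moderate detuned resonance raises both mean prices (Theorem 4).

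Average dynamics of the same form are known when probing signals are *correlated*. In the deception scheme of Tang et al. [9], a player injects its victim's dither into its own action; see also [10]. Light and Wang [11] obtain conjectural variations equilibria from correlated price experiments, and the Nash equilibrium from uncorrelated ones. Stackelberg play has been obtained by nesting seeking loops [12]. Here the dithers are uncorrelated and all players follow the same protocol. The closest analogue is the odd-harmonic response of switching lock-in detectors [13], except that here the switching instants depend on the signal.

## II. GAMES WITH QUADRATIC PAYOFFS: FORMULATION

Player $i\in\{1,\dots,N\}$ chooses $\theta_i\in\mathbb R$ and measures $y_i=J_i(\theta)$, where $J_i$ is an unknown quadratic polynomial. The duopoly is the case $N=2$. Let $H_{ij}=\partial_j\partial_iJ_i$, with $H_{ii}<0$. If $H$ is invertible, the Nash equilibrium $\theta^*$ is the unique solution of $\partial_iJ_i=0$, $i=1,\dots,N$.

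**Assumption 1.** The matrix $\Lambda H$ is Hurwitz for every positive diagonal $\Lambda$, and $J_i(\theta^*)\neq0$ for all $i$.

For a duopoly, the first condition is equivalent to $\det H>0$, which is the stability condition of [5]. For $N$ players it follows from the diagonal dominance assumed in [6].

### A. Continuous-Time Seeking

The actions and gradient estimates are

$$
\theta_i(t)=\hat\theta_i(t)+a_i\sin(\omega_it),\qquad \hat G_i(t)=\frac{2}{a_i}\sin(\omega_it)\,y_i(t). \tag{1}
$$

The continuous design is $\dot{\hat\theta}_i=K_i\hat G_i$, with $K_i>0$. We write

$$
a_i=a\,a_i',\qquad \omega_i=\omega\,\omega_i'+\Delta_i,\qquad \varepsilon:=a+\frac1{a^2\omega}. \tag{2}
$$

The numbers $a_i'>0$, the distinct real numbers $\omega_i'>0$ and the detunings $\Delta_i$ are fixed. The small parameter is $\varepsilon$. Constants denoted by $C$, or implicit in $\mathcal O(\cdot)$, do not depend on $a$ or $\omega$.

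### B. Sample-and-Hold Emulation

The event-triggered design is

$$
\dot{\hat\theta}_i(t)=K_i\,g_i(t), \tag{3}
$$

where $g_i$ is the value last transmitted. In [5], after an event at time $t'$, the next sample of $\hat G_i$ is transmitted at

$$
\inf\{t>t':\ |\hat G_i(t')-\hat G_i(t)|>\sigma_i|\hat G_i(t)|\},\qquad \sigma_i\in(0,1). \tag{4}
$$

Thus a sample $v>0$ is held until $\hat G_i$ leaves the interval $[v/(1+\sigma_i),\,v/(1-\sigma_i)]$. Negative samples are treated symmetrically.

## III. DISTRIBUTED TRIGGERING ACROSS THE ZEROS OF THE GRADIENT ESTIMATE

The signal $\hat G_i$ vanishes at every multiple of $\pi/\omega_i$. As noted in [7], the events of a rule such as (4) accumulate there, so one must specify how the trigger restarts. While $|\hat G_i|$ rises from zero, the samples allowed by (4) form a geometric progression of ratio $1/(1-\sigma_i)$. Only its scale is free. We take the scale proportional to the current payoff, so that the rule does not depend on the unit of money.

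We drop the player index when discussing one trigger.

**Definition 1 (Restarted Static-Triggering Condition).** Each player chooses

$$
\sigma\in(0,1),\qquad \lambda\in(1-\sigma,1),\qquad m\in\{0,1,2,\dots\}\cup\{\infty\},
$$

and sets $\tau=\arcsin\big(\lambda(1-\sigma)^m\big)$. On each half-period of its dither, with phase $s\in[0,\pi)$, it proceeds as follows.

1. If $m<\infty$, it holds zero until $s=\tau$, samples there, and then applies (4). At the first event whose sample would be smaller in modulus than the one taken at $\tau$, it transmits zero and waits for the next half-period.
2. If $m=\infty$, so that $\tau=0$, it applies (4) throughout. The events accumulate at $s=0$ from the right. The early ones are the first passages of $|y(s)\sin s|$ through the levels $|y(0)|\lambda(1-\sigma)^l$, for all large $l$.

If the payoff vanishes at a phase $s\ge\tau$, the player holds zero for the rest of that half-period.

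When payoffs do not vanish, the choice $m=\infty$ continues the unmodified rule (4) through its Zeno points. Finite $m$ gives an implementable version. It covers every $\tau\in(0,\pi/2)$ for which $\sin\tau$ is not an integer power of $1-\sigma$.

## IV. CLOSED-LOOP SYSTEM IN THE DITHER TIME SCALE

### A. Time Scaling and Response of the Trigger

Definition 1 commutes with multiplication of the signal by a nonzero constant. It is therefore enough to study the trigger on the signal $y(s)\sin s$, $0\le s\le\pi$.

For $y\equiv1$, the events occur at the levels and phases

$$
\lambda_k=\begin{cases}\lambda(1-\sigma)^{-k},&k\le0,\\ \lambda(1+\sigma)^{-k},&k\ge1,\end{cases}
\qquad
s_k=\begin{cases}\arcsin\lambda_k,&k\le0,\\ \pi-\arcsin\lambda_k,&k\ge1.\end{cases} \tag{5}
$$

If $m=\infty$, then $k\in\mathbb Z$. Otherwise $-m\le k\le m'$, where $m'\ge1$ is the first positive index with $\lambda_{m'}<\sin\tau$. The index $m'$ does not depend on $\lambda$.

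Let $d_k$ be the jump of the held signal at $s_k$. It is positive for $k\le0$ and negative for $k\ge1$, and $\sum|d_k|=2\lambda$. Let $A=\sum d_k(\pi-s_k)$ be the area under the held signal. Define the summable weights $w_k=d_k\tan s_k>0$ and the linear functional

$$
\mathcal L[y]=A\,y(\tau)+\sum_kw_k\big(y(s_k)-y(\tau)\big). \tag{6}
$$

**Lemma 1.** *We have $\mathcal L[\sin s]>0$. Moreover, there are $\eta_0,C>0$ with the following property. Let $y(\tau)\ne0$, and let $y$ be Lipschitz with constant $\eta|y(\tau)|$, where $\eta\le\eta_0$. Then the events occur at phases $\tilde s_k$, indexed as in (5), with $|\tilde s_k-s_k|\le C\eta$. The held signal $g$ satisfies*

$$
\Big|\int_0^\pi g(s)\,ds-\mathcal L[y]\Big|\le C\eta^2|y(\tau)|. \tag{7}
$$

*Proof:* Normalize $y(\tau)=1$ and write $X(s)=y(s)\sin s=\sin s+p(s)$. Then $|p|\le\pi\eta$, and $p$ has Lipschitz constant at most $(1+\pi)\eta$.

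Fix $\bar s\in(\arcsin\lambda,\pi/2)$. For small $\eta_0$, the function $X$ increases on $[0,\bar s]$ and decreases on $[\pi-\bar s,\pi]$, with slope at least $\frac12\cos\bar s$ in modulus. Between these intervals, $\lambda<X<\lambda/(1-\sigma)$, because $\lambda<\sin\bar s$ and $\lambda/(1-\sigma)>1$. The events therefore occur at exactly the levels $\lambda_k$, and only their phases change.

The equation $X(\tilde s_k)=\lambda_k$ reads $\sin\tilde s_k-\sin s_k=-p(\tilde s_k)$. Both phases lie in an interval on which $|\cos s|\ge\cos\bar s$, so $|\tilde s_k-s_k|\le C\eta$. Taylor's formula and the Lipschitz bound on $p$ now give, uniformly in $k$,

$$
\tilde s_k-s_k=-\big(y(s_k)-1\big)\tan s_k+\mathcal O(\eta^2).
$$

Substituting into $\int_0^\pi g=\sum d_k(\pi-\tilde s_k)$ proves (7).

Finally, $\mathcal L[\sin s]=A\sin\tau+\sum w_k(\lambda_k-\sin\tau)$. This is positive if $m=\infty$. If $m<\infty$, only the term $k=m'$ is negative. Since $s_{m'-1}\le\pi-\tau$ and $\arcsin$ is convex on $[0,1)$,

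$$
A\ge\lambda_{m'-1}(\tau-\arcsin\lambda_{m'})\ge\frac{\lambda_{m'-1}(\sin\tau-\lambda_{m'})}{\sqrt{1-\lambda_{m'}^2}}=\frac{w_{m'}}{\lambda_{m'}}(\sin\tau-\lambda_{m'}).
$$

As $\sin\tau>\lambda_{m'}$, the term $A\sin\tau$ strictly outweighs the negative one. $\square$

### B. Average Closed-Loop System

With $\mathrm i=\sqrt{-1}$, define for odd $n\geq1$

$$
\gamma=\frac2\pi\mathcal L[\sin s]>0,\qquad \chi(n)=\frac{\mathcal L[e^{\mathrm ins}]}{\mathcal L[\sin s]},\qquad c(n)=\operatorname{Im}\chi(n). \tag{8}
$$

For $m=\infty$ we have $|d_k|=\sigma\lambda_k$, and hence

$$
c(n)=\frac{\sum_{k\in\mathbb Z}\lambda_k^2(1-\lambda_k^2)^{-1/2}\sin(n\arcsin\lambda_k)}{\sum_{k\in\mathbb Z}\lambda_k^3(1-\lambda_k^2)^{-1/2}}. \tag{9}
$$

Continuous feedback corresponds to the functional $\int_0^\pi y(s)\sin s\,ds$, for which $\gamma=1$ and $\chi(n)=0$ for all odd $n\ge3$.

**Definition 2 (Induced Conjectures and Average System).** If $\omega_j'=n\omega_i'$ for an odd integer $n$, let

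$$
r_{ij}(t)=\frac{a_j}{a_i}\operatorname{Im}\Big(\chi_i(n)\,e^{\mathrm i(\Delta_j-n\Delta_i)t}\Big). \tag{10}
$$

Otherwise let $r_{ij}=0$. In particular, $r_{ii}=1$. The average system is

$$
\dot\theta^{\rm av}_i=f_i(t,\theta^{\rm av}):=K_i\gamma_i\Big(\partial_iJ_i(\theta^{\rm av})+\sum_{j\ne i}r_{ij}(t)\,\partial_jJ_i(\theta^{\rm av})\Big). \tag{11}
$$

This is gradient play in which player $i$ believes that $d\theta_j/d\theta_i=r_{ij}$. The system is affine, and we denote its linear part by $F(t)$.

## V. STABILITY ANALYSIS

The first theorem shows that (11) describes the sampled loop.

**Theorem 1.** *Let $\theta^{\rm av}$ solve (11) on an interval $I$. Suppose either that $I=[0,T]$, or that $I=[0,\infty)$ and $\dot\xi=F(t)\xi$ is uniformly exponentially stable. Suppose also that $\inf_I|J_i(\theta^{\rm av})|>0$ for all $i$.*

*Then, for all sufficiently small $\varepsilon$, the loop (1), (3) with Definition 1 has a solution on $I$ with $\hat\theta(0)=\theta^{\rm av}(0)$. Every such solution satisfies*

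$$
\|\theta(t)-\theta^{\rm av}(t)\|\le C\varepsilon,\qquad t\in I. \tag{12}
$$

*The constants depend on $\theta^{\rm av}$ only through an upper bound on its norm and a lower bound on the moduli of its payoffs. A player with finite $m$ has $m+m'+1$ events per half-period, and its inter-event times are at least $1/(C\omega)$.*

*Proof:* We first average the sampled loop, then prove (12), and finally treat existence and Zeno behavior.

*A. Averaging*

Let $\Omega$ be a compact set on which no payoff vanishes. Let $0\le t'\le t''\le t'+1$, and suppose that $\hat\theta\in\Omega$ on $[t'-1,t'']\cap[0,\infty)$. We claim that, for small $\varepsilon$,

$$
\Big\|\hat\theta(t'')-\hat\theta(t')-\int_{t'}^{t''}f(t,\hat\theta(t))\,dt\Big\|\le C\varepsilon. \tag{13}
$$

Each held value is zero or a sample from the current half-period. Hence $\|\dot{\hat\theta}\|\le C/a$ on $[t',t'']$.

Fix $i$, and put $h=\pi/\omega_i$, $t_\kappa=\kappa h$ and $\rho_j=\omega_j/\omega_i$. A superscript $\kappa$ on a payoff or its derivative denotes evaluation at $\hat\theta(t_\kappa)$. Consider a half-period $[t_\kappa,t_{\kappa+1}]\subset[t',t'']$, with phase $s=\omega_i(t-t_\kappa)$.

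As a function of $s$, the payoff $y_i$ has Lipschitz constant $\mathcal O(a+1/(a\omega))=\mathcal O(a)$ and is bounded away from zero. Lemma 1 thus applies with $\eta=\mathcal O(a)$. Since $a^2+1/(a\omega)=a\varepsilon$, we also have

$$
y_i=J_i^\kappa+\sum_ja_j\,\partial_jJ_i^\kappa\,\sin(\pi\rho_j\kappa+\rho_js)+\mathcal O(a\varepsilon).
$$

On this half-period, $\hat G_i=(2/a_i)(-1)^\kappa y_i\sin s$. With $z_j=-e^{\mathrm i\pi\rho_j}$, Lemma 1 gives

$$
\hat\theta_i(t_{\kappa+1})-\hat\theta_i(t_\kappa)=\frac{2K_ih}{\pi}\Big[\frac{(-1)^\kappa A_iJ_i^\kappa}{a_i}+\sum_j\frac{a_j}{a_i}\partial_jJ_i^\kappa\operatorname{Im}\big(z_j^\kappa\mathcal L_i[e^{\mathrm i\rho_js}]\big)+\mathcal O(\varepsilon)\Big]. \tag{14}
$$

Sum (14) over the at most $1/h$ complete half-periods in $[t',t'']$. If $b_\kappa$ is $J_i^\kappa$ or $\partial_jJ_i^\kappa$, then $b_{\kappa+1}-b_\kappa=\mathcal O(h/a)$. For $|z|=1$, $z\ne1$, summation by parts yields

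$$
\Big|\sum_\kappa z^\kappa b_\kappa\Big|\le\frac2{|1-z|}\Big(\max_\kappa|b_\kappa|+\sum_\kappa|b_{\kappa+1}-b_\kappa|\Big)\le\frac C{a|1-z|}. \tag{15}
$$

The terms of (14) contribute as follows.

- By (15) with $z=-1$, the first term contributes $\mathcal O(h/a^2)=\mathcal O(\varepsilon)$.
- If $\omega_j'/\omega_i'$ is not an odd integer, then $z_j$ stays away from $1$ for large $\omega$. By (15), the $j$-th term contributes $\mathcal O(h/a)$.
- If $\omega_j'=n\omega_i'$ with $n$ odd, then $z_j^\kappa=e^{\mathrm i(\Delta_j-n\Delta_i)t_\kappa}$ and $\frac2\pi\mathcal L_i[e^{\mathrm i\rho_js}]=\gamma_i\chi_i(n)+\mathcal O(h)$. The $j$-th term gives a Riemann sum for $\int K_i\gamma_ir_{ij}\,\partial_jJ_i(\hat\theta)\,dt$, with error $\mathcal O(h/a)$. This case includes $j=i$.

The incomplete half-periods at the two ends contribute $\mathcal O(h/a)$. This proves (13).

*B. Tracking of the Average System*

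The solution $\theta^{\rm av}$ is bounded. Choose $\delta>0$ so that all $|J_i|\ge\delta$ within distance $2\delta$ of its range. Let $\Omega$ be the closed $\delta$-neighborhood of that range. Put $\xi=\hat\theta-\theta^{\rm av}$, and let $\Phi$ be the transition matrix of $F$.

As long as $\hat\theta$ remains in $\Omega$, (13) and Grönwall's inequality give

$$
\xi(t)=\Phi(t,l)\xi(l)+\mathcal O(\varepsilon),\qquad t\in[l,l+1],\quad l=0,1,\dots
$$

Since $\xi(0)=0$, iteration yields

$$
\|\xi(t)\|\le C\varepsilon\Big(1+\sum_{1\le l\le t}\|\Phi(t,l)\|\Big).
$$

The sum is bounded on $I$ in both cases of the theorem. For small $\varepsilon$ we obtain $\|\xi\|<\delta$, so $\hat\theta$ cannot leave $\Omega$. Adding the dither gives (12).

*C. Existence and Avoidance of Zeno Behavior*

Modify each $J_i$ outside the $2\delta$-neighborhood, which is connected, so that it becomes globally Lipschitz, bounded and bounded away from zero. Then $\|(K_ig_i)_i\|\le C_0/a$ for a constant $C_0$.

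Consider the $(C_0/a)$-Lipschitz paths starting at $\theta^{\rm av}(0)$. They form a convex set that is compact under locally uniform convergence. For small $\varepsilon$, Lemma 1 applies along each of them.

Each event phase is a level crossing with slope bounded away from zero, so it depends continuously on the path. Since the jumps are summable, integrating (3) defines a continuous map of this set into itself. The Schauder–Tychonoff theorem gives a fixed point. By Part B it stays in $\Omega$ on $I$, so it solves the original loop.

For finite $m$, the phases $s_k$ are $m+m'+1$ distinct points of $(0,\pi)$, and $\tilde s_k=s_k+\mathcal O(a)$. The event count and the inter-event bound follow. $\square$

We can now identify the equilibrium that is reached.

**Theorem 2.** *Let Assumption 1 hold, and let the trigger parameters in Definition 1 be arbitrary.*

*(i) Suppose that no ratio $\omega_j'/\omega_i'$, $j\neq i$, is an odd integer. There are $M_\theta,\mu,C>0$ and a neighborhood $U$ of $\theta^*$, all independent of $a$ and $\omega$, such that for $\theta(0)\in U$ and small $\varepsilon$,*

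$$
\|\theta(t)-\theta^*\|\le M_\theta e^{-\mu t}\|\theta(0)-\theta^*\|+C\Big(a+\frac1{a^2\omega}\Big),\qquad t\ge0. \tag{16}
$$

*(ii) Let $N=2$ and $\omega_2=n\omega_1$, with $n\ge3$ odd. Put $r=(a_2/a_1)\,c_1(n)$, and consider the conjectural variations equations*

$$
\partial_1J_1+r\,\partial_2J_1=0,\qquad \partial_2J_2=0. \tag{17}
$$

*Suppose that their Jacobian has negative diagonal and positive determinant, and that neither payoff vanishes at their solution $\theta^r$. Then the conclusion of (i) holds with $\theta^r$ in place of $\theta^*$.*

*(iii) Let $N$, the frequencies and $r$ be as in (ii), and suppose only that $r\,\partial_2J_1(\theta^*)\ne0$. Then there is $\delta>0$ such that, for all small $\varepsilon$, no solution $\hat\theta$ stays within distance $\delta$ of $\theta^*$ throughout a time interval of length $2$.*

*Proof:* In (i), system (11) is $\dot\theta^{\rm av}=\operatorname{diag}(K_i\gamma_i)H(\theta^{\rm av}-\theta^*)$. It is exponentially stable because $\gamma_i>0$. Its solutions from a small neighborhood of $\theta^*$ stay uniformly away from the zeros of the payoffs, so Theorem 1 gives (16).

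In (ii), $r_{12}=r$ and $r_{21}=0$. The matrix $F$ has negative trace and positive determinant, and the same argument applies.

In (iii), $f_1(\theta^*)\ne0$. Choose $\delta$ so that, on the closed $\delta$-ball about $\theta^*$, no payoff vanishes and $|f_1|\ge3\delta$. If $\hat\theta$ stayed in this ball for two time units, (13) would move $\hat\theta_1$ by at least $3\delta-C\varepsilon>2\delta$ during the second one. This is impossible. $\square$

Under the hypothesis of (iii), the residual bound $\mathcal O(a+1/\omega)$ stated in [5, Theorem 1] fails for the loop considered here, including its version with $m=\infty$. The argument of [5] freezes the sampling error during averaging, whereas that error is reset several times in every half-period.

**Remark 1.** Adding a constant to $J_i$ does not change (11). With large enough constants added to the measured payoffs, $U$ can be any prescribed bounded neighborhood.

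**Remark 2 (Clocked implementation).** Suppose instead that (4) is tested only at the phases $\pi l/P$, for an integer $P\ge2$. The test at phase zero resets the held value to zero. For all but finitely many $\sigma$, no later test is a tie when $y$ is a nonzero constant. For small $\eta$, the remaining events then occur at fixed phases $0<s_1<\dots<s_L<s_{L+1}:=\pi$. Hence (7) holds without error for

$$
\mathcal L[y]=\sum_{k=1}^L(s_{k+1}-s_k)\,y(s_k)\sin s_k,
$$

and $\mathcal L[\sin s]>0$. Parts A and B apply unchanged, so (12) and Theorem 2 also hold with this functional.

## VI. CONJECTURES AND PRICES

### A. Size of the Induced Conjecture

**Theorem 3.** *The coefficient $c(n)$ in (8) has the following properties.*

*(i) For every $\sigma$, $m$ and odd $n$, it vanishes only at isolated values of $\lambda$.*

*(ii) For every $\sigma$ and $m$, and all but countably many $\lambda$, the limit points of $c(3),c(5),c(7),\dots$ form an interval $[-R,R]$ with $R\ge1/\lambda>1$.*

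*(iii) Let $m=\infty$ and fix an odd $n\ge3$. For every $\sigma$, we have $c(n)\to\sin(n\pi/2)=\pm1$ as $\lambda\uparrow1$. If instead $\lambda=(1-\sigma)^u$ with $u\in(0,1)$ fixed, then, as $\sigma\to0$,*

$$
c(n)=\sin\Big(\frac{n\pi}2\Big)\frac{\sqrt{2\sigma}}{\pi}\Big[\zeta\big(\tfrac12,u\big)+\zeta\big(\tfrac12,u+1\big)\Big]+\mathcal O(\sigma), \tag{18}
$$

*where $\zeta$ is the Hurwitz zeta function. The bracket vanishes for at most one $u$.*

*Proof:* For odd $n$, $\sin(ns_k)=\sin(n\arcsin\lambda_k)$. The index set and the ratios $\lambda_k/\lambda$ do not depend on $\lambda$.

(i) Formulas (5) and (6) define $\mathcal L[\sin ns]$ as an analytic function of $\lambda\in(0,1)$. For $m=\infty$, this follows from locally uniform convergence of the series in the complex unit disc. It remains to show that the function is not identically zero.

If $m=\infty$, every term of the series is positive for small $\lambda$. If $m<\infty$, then $A\sim\pi\lambda$ and $w_k=\mathcal O(\lambda^2)$ as $\lambda\to0$. Hence $\mathcal L[\sin ns]\sim\pi n(1-\sigma)^m\lambda^2$.

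(ii) Let $q_1>q_2>\cdots$ be the distinct values of $\lambda_k/\lambda$, and put $\varphi_l=\arcsin(q_l\lambda)$. For finite $m$ we have $\tau=s_{-m}$, and for $m=\infty$ we have $\sin n\tau=0$. Collecting equal levels therefore gives

$$
\mathcal L[\sin ns]=\sum_lW_l\sin(n\varphi_l),\qquad \sum_l|W_l|<\infty,
$$

with $W_l$ independent of the odd integer $n$.

Consider a nontrivial finite integer relation $n_0\pi+\sum n_l\arcsin(q_l\lambda)=0$. If it held identically in $\lambda$, its Taylor series at zero would give $n_0=0$ and $\sum n_lq_l^{2j+1}=0$ for all $j\ge0$. By Vandermonde's determinant, all $n_l$ would vanish. Each relation thus holds only at isolated values of $\lambda$.

Outside a countable set of $\lambda$, the numbers $\pi,\varphi_1,\varphi_2,\dots$ are consequently rationally independent. By the Kronecker–Weyl theorem, for every $L$ the vectors $(n\varphi_1,\dots,n\varphi_L)$, $n$ odd, are equidistributed modulo $2\pi$. Since the $W_l$ are summable, the limit set of $c(n)$ is $[-R,R]$, where

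$$
R=\frac{\sum_l|W_l|}{\lambda\sum_lW_lq_l}\ge\frac1\lambda .
$$

(iii) As $\lambda\uparrow1$, the terms $k=0$ in (9) diverge and the remaining sums stay bounded. This gives the first limit.

For (18), put $\alpha=-\ln(1-\sigma)$, $\beta=\ln(1+\sigma)$ and

$$
\psi_n(x)=e^{-2x}(1-e^{-2x})^{-1/2}\sin(n\arcsin e^{-x}).
$$

With $u'=1+u\alpha/\beta=1+u+\mathcal O(\sigma)$, we have

$$
\mathcal L[\sin ns]=\sigma\sum_{k\ge0}\psi_n\big(\alpha(k+u)\big)+\sigma\sum_{k\ge0}\psi_n\big(\beta(k+u')\big).
$$

We use the leading term of the Euler–Maclaurin formula with an endpoint singularity [14], which can be derived directly here. For odd $n$, $\sin(n\arcsin x)$ is a polynomial. Hence $\psi_n(x)$ differs from $\sin(n\pi/2)(2x)^{-1/2}\mathbf 1_{\{x\le1\}}$ by an integrable function of bounded variation. Riemann sums of that difference with step $h$ have error $\mathcal O(h)$.

For the singular part, use the standard expansion

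$$
\sum_{k\ge0,\ k+v\le Y}(k+v)^{-1/2}=2\sqrt Y+\zeta(\tfrac12,v)+\mathcal O(Y^{-1/2}),
$$

which is locally uniform in $v>0$. Together these estimates give

$$
h\sum_{k\ge0}\psi_n\big(h(k+v)\big)=\int_0^\infty\psi_n+\sin\Big(\frac{n\pi}2\Big)\zeta(\tfrac12,v)\sqrt{h/2}+\mathcal O(h).
$$

The substitution $e^{-x}=\sin s$ turns the integral into $\int_0^{\pi/2}\sin s\sin ns\,ds$. This equals $\pi/4$ for $n=1$ and zero for odd $n\ge3$. Since $\alpha,\beta=\sigma+\mathcal O(\sigma^2)$, division yields (18).

The bracket is strictly decreasing in $u$, because $\partial_u\zeta(\frac12,u)=-\frac12\zeta(\frac32,u)<0$. $\square$

Theorems 2 and 3(i) give an exact frequency condition.

**Corollary 1.** *Consider a duopoly satisfying Assumption 1, with $\partial_2J_1(\theta^*)\ne0$, $\partial_1J_2(\theta^*)\ne0$ and $\Delta_1=\Delta_2=0$. For any $\sigma_i$ and $m_i$, and for $\lambda_i$ outside a countable set, the conclusion (16) holds if and only if neither frequency is an odd multiple of the other.*

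### B. Price Competition

Let $x_i$ be the price $\theta_i$ minus the marginal cost of firm $i$. With linear demand, the profits are

$$
J_i=B_i\,x_i\,(D_i-x_i+E_ix_j),\qquad \{i,j\}=\{1,2\}. \tag{19}
$$

We assume $B_i,E_i>0$, $D_i\ge0$, $D_1+D_2>0$ and $E_1E_2<2$. Then Assumption 1 holds.

Put $\bar r=(4-E_1E_2)/(2E_1)$. For $r<\bar r$, the solution of (17) is

$$
x_1^r=\frac{x_1^*}{1-r/\bar r},\qquad x_2^r=\frac{D_2+E_2x_1^r}2,\qquad\text{where}\quad x_1^*=\frac{2D_1+E_1D_2}{4-E_1E_2}. \tag{20}
$$

Both components are positive and increase with $r$. The Nash equilibrium is $x^*=x^0$.

**Theorem 4.** *Consider the market (19) with $\omega_2=n\omega_1+\Delta$, where $n\ge3$ is odd and $\Delta$ is fixed.*

*(i) Let $\Delta=0$ and $r=(a_2/a_1)c_1(n)$. If $r<\bar r$ and $r\ne1/E_1$, the loop converges locally to $x^r$ in the sense of (16). Both profits at $x^r$ exceed their Nash values if and only if $0<r<\bar rE_1E_2/2$. The value $r=E_2/2$ gives the Stackelberg equilibrium led by firm 1.*

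*(ii) For every $\sigma_1$ and $m_1$, and all but countably many $\lambda_1$, each point $x^r$ with $|r|\le a_2/a_1$ and $r<\bar r$ is approached arbitrarily closely by the limits in (i) as $n$ varies. The required smallness of $\varepsilon$ depends on $n$.*

*(iii) Let $\Delta\ne0$ and $\varrho=(a_2/a_1)|\chi_1(n)|\in(0,\bar r)$. Suppose that neither profit vanishes on the box $\mathcal B=\{x:\ x^{-\varrho}\le x\le x^{\varrho}\}$, as is the case for small $\varrho$. Then, for small $\varepsilon$, every solution starting in $\mathcal B$ satisfies*

$$
\liminf_{T\to\infty}\frac1T\int_0^T\theta_i\,dt>\theta_i^*\quad(i=1,2),\qquad
\liminf_{T\to\infty}\frac1T\int_0^Ty_2\,dt>J_2(\theta^*). \tag{21}
$$

*Proof:* With $k_i=K_i\gamma_iB_i$ and $r(t)=r_{12}(t)$, the average system is

$$
\dot x_1=k_1\big(D_1-(2-E_1r(t))x_1+E_1x_2\big),\qquad \dot x_2=k_2\big(D_2-2x_2+E_2x_1\big). \tag{22}
$$

(i) For constant $r<\bar r$, the matrix $F_r$ of (22) has negative diagonal and positive determinant. The profits at $x^r$ are

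$$
J_1=B_1(1-E_1r)(x_1^r)^2,\qquad J_2=B_2(x_2^r)^2,
$$

so Theorem 2(ii) applies.

Firm 2 gains exactly when $r>0$. In that case firm 1 gains exactly when $1-E_1r>(1-r/\bar r)^2$, that is, when $r<\bar rE_1E_2/2$. Along the reaction line of firm 2, whose slope is $E_2/2$, the profit $J_1$ is strictly concave. Its maximizer therefore solves (17) with $r=E_2/2$.

(ii) This follows from (i), Theorem 3(ii) and continuity of (20).

(iii) Now $r(t)$ is a sinusoid of amplitude $\varrho$ and zero mean. The matrix $F(t)$ has positive off-diagonal entries, and $F(t)\le F_\varrho$ entrywise. By comparison,

$$
0\le\Phi(t,t')\le e^{F_\varrho(t-t')},\qquad t\ge t'.
$$

Thus (22) is uniformly exponentially stable and has a unique periodic solution $x(t)$, which attracts all others. The vector field does not point outward on any face of $\mathcal B$. Hence $\mathcal B$ is forward invariant and contains this periodic solution.

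We take logarithmic averages, a device used for growth rates of time-dependent positive systems in [15]. Put $\ell_i=\ln(x_i/x_i^*)$ and $p_i=E_ix_j^*/x_i^*>0$. Then $2-p_i=D_i/x_i^*\ge0$ and $p_1p_2=E_1E_2$. System (22) becomes

$$
\frac{\dot\ell_i}{k_i}=(2-p_i)(e^{-\ell_i}-1)+p_i(e^{\ell_j-\ell_i}-1)+\mathbf 1_{\{i=1\}}E_1r(t). \tag{23}
$$

Let $\langle\cdot\rangle$ denote the mean over a period, and let $\phi(v)=e^v-1-v\ge0$. Averaging (23) gives

$$
2\langle\ell_i\rangle-p_i\langle\ell_j\rangle=\Psi_i:=(2-p_i)\langle\phi(-\ell_i)\rangle+p_i\langle\phi(\ell_j-\ell_i)\rangle\ge0.
$$

Therefore

$$
\langle\ell_i\rangle=\frac{2\Psi_i+p_i\Psi_j}{4-E_1E_2}.
$$

Suppose that $\Psi_1=\Psi_2=0$. Then $\ell_1\equiv\ell_2$, and $\ell_i\equiv0$ for an index with $D_i>0$. Equation (23) would force $r\equiv0$, which is false. Hence both $\langle\ell_i\rangle$ are positive, and Jensen's inequality gives $\langle x_i\rangle>x_i^*$.

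Along (22), $J_2=B_2x_2(x_2+\dot x_2/k_2)$. It follows that

$$
\langle J_2\rangle=B_2\langle x_2^2\rangle>B_2(x_2^*)^2=J_2(\theta^*).
$$

These gaps do not depend on $a$ or $\omega$. Theorem 1 transfers them to the sampled loop with error $\mathcal O(\varepsilon)$, which proves (21). $\square$

Part (iii) shows that exact tuning is unnecessary. The conjecture is negative half of the time, yet both mean prices rise. In contrast with [9], the faster firm gains without reproducing its rival's probing signal.

## VII. NUMERICAL RESULTS

The market of [3], [5] is (19) with $B_i=5$, $E_i=1$, $D_1=20$, $D_2=0$ and marginal costs $30$. Thus $\bar r=3/2$. From [5] we keep the thresholds $\sigma_1=0.85$, $\sigma_2=0.95$ and the amplitude ratio $a_2/a_1=2/3$.

The table gives rounded values of (8) and (20). They are limits for small $\varepsilon$, not simulation outputs.

| $\omega_2/\omega_1$ | $m_1$ | $\lambda_1$ | $r$ | Prices | Profits |
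|---|---|---|---|---|---|
| $22/27$ | any | any | $0$ | $(43.3,\ 36.7)$ | $(889,\ 222)$ |
| $5$ | $\infty$ | $0.6$ | $0.23$ | $(45.8,\ 37.9)$ | $(955,\ 311)$ |
| $5$ | $\infty$ | $0.5$ | $0.94$ | $(65.6,\ 47.8)$ | $(388,\ 1589)$ |
| $5$ | $0$ | $0.5$ | $0.79$ | $(58.0,\ 44.0)$ | $(839,\ 982)$ |

The first row has the frequency ratio of [5] and gives the Nash equilibrium. In the second row both firms gain. In the third, the faster firm earns about seven times its Nash profit. By continuity, some $\lambda_1\in(0.5,0.6)$ gives $r=1/2$, and hence the Stackelberg prices $(50,40)$ with profits $(1000,500)$. In the last row, firm 1 transmits only four times per dither period.

If firm 1 is made the faster one, the relevant amplitude ratio is $3/2=\bar r$. By Theorem 4(ii) with the roles exchanged, the limiting prices attainable through the choice of $n$ are then unbounded, for every $\sigma_2$ and generic $\lambda_2$. This concerns the unconstrained model (19), since the slower firm's demand is negative once $r>1$.

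## VIII. CONCLUSIONS

For quadratic games with nonvanishing payoffs and small, fast dithers, a restarted relative-threshold trigger has two effects on NES. It multiplies each adaptation gain by a positive constant, which is harmless under Assumption 1 for every threshold in $(0,1)$. It also gives each player a conjecture about any rival probing at or near an odd multiple of its own frequency. This second effect persists as the dither vanishes and can sustain prices above the Nash level. Keeping the frequency ratios away from odd integers removes it. Triggers with an additive offset and loops with washout filters are not covered by this analysis.
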